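# Nearly Tight Round–Approximation Trade-offs for Deterministic Low-Memory MPC k-Center and Diversity Maximization with a Distance Oracle

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized algorithms approximate metric k-center and k-diversity maximization within a factor of 2 + ε in a constant number of rounds of massively parallel computation (MPC). We show that deterministic algorithms can need polynomially more rounds, and we determine the exponent. We work in the usual model for general metrics, where a machine obtains distances between the points it holds from an oracle. Distances are polynomially bounded integers, the local memory is $n^\sigma$, and the total memory is near-linear.

Fix any $\alpha\ge2$ and any $0<\sigma<2^{-\lfloor\alpha/2\rfloor-3}$. For $k$ up to a small power of $n$, we prove that the deterministic round complexity of $\alpha$-approximating either problem is

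$$k^{1/\lfloor\alpha/2\rfloor},$$

up to factors polylogarithmic in $n$. The same bound holds for $(\alpha+1)$-approximating k-supplier. The upper bound comes from a new algorithm that evaluates only $\tilde O(nk)$ distances. The lower bound uses no complexity assumption and permits unlimited local computation. We also show, for every $\sigma<1$ and $k$ up to a small power of $n$, that a deterministic k-center algorithm with ratio below 3 needs $\Omega(k)$ rounds in this model.

**Keywords:** k-center clustering, diversity maximization, ruling sets, derandomization, massively parallel algorithms.

## 1 INTRODUCTION

Let $V$ be a set of $n$ points in a metric space. The *k-center* problem asks for $k$ points of $V$ that minimize the largest distance from a point of $V$ to its nearest chosen point. The *k-diversity* problem asks for $k$ points whose smallest pairwise distance is as large as possible. The farthest-point greedy algorithm, GMM, is a 2-approximation for both problems, and no better ratio is achievable in polynomial time unless P = NP [11, 13, 19].

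GMM is deterministic, but each of its $k$ steps depends on the previous one. In the MPC model, where the input is spread over machines with sublinear memory, this costs $\Theta(k)$ rounds. There are two standard ways to save rounds. Merging local GMM solutions is deterministic, but adds 2 to the ratio for each level of merging [17, 18]. Random sampling gives the ratio $2+\varepsilon$ in a constant number of rounds. Haqi and Zarrabi-Zadeh [12] obtain this ratio for both problems from a randomized algorithm for a *k-bounded maximal independent set* (MIS).

It is natural to ask whether the randomness in these algorithms is essential and, if so, how many rounds are needed to replace it. We answer this for every constant approximation ratio, provided that the local memory is a sufficiently small power of $n$.

### 1.1 Our Contribution

All results concern the distance-oracle model of Section 2, with local memory $n^\sigma$ and total memory $\tilde O(n)$. Let $\beta\ge1$ be any fixed integer. The lower bounds assume $k\le n^\delta$, for an explicit $\delta>0$ depending on $\sigma$ and $\beta$.

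- **Algorithms.** We give deterministic $2\beta$-approximations for k-center and k-diversity, and a $(2\beta+1)$-approximation for k-supplier, in $\tilde O(k^{1/\beta})$ rounds. Local memory $O(k\log^2n)$ suffices (Theorem 2).
- **Matching lower bounds.** If $\sigma<2^{-\beta-3}$, a deterministic algorithm needs $\Omega(k^{1/\beta})$ rounds to achieve any ratio below $2\beta+2$ for k-center or k-diversity, or below $2\beta+3$ for k-supplier. For k-diversity, $\sigma<1/(2^{\beta+1}-1)$ suffices (Theorems 10, 15 and 16).
- **Large machines.** For every $\sigma<1$, a deterministic k-center algorithm with ratio below 3 needs $\Omega(k)$ rounds (Theorem 6). Hence the k-center algorithm of [12] cannot be derandomized in this model, and running GMM step by step is optimal.

The first two results determine the following trade-off for small $\sigma$.

| Ratio for k-center and k-diversity | $[2,4)$ | $[4,6)$ | $[6,8)$ | $[2\beta,2\beta+2)$ |
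|---|---|---|---|---|
| Ratio for k-supplier | $[3,5)$ | $[5,7)$ | $[7,9)$ | $[2\beta+1,2\beta+3)$ |
| Deterministic rounds | $\tilde\Theta(k)$ | $\tilde\Theta(k^{1/2})$ | $\tilde\Theta(k^{1/3})$ | $\tilde\Theta(k^{1/\beta})$ |

Some restriction on $\sigma$ is necessary. When $\sigma>1/\beta$ and $k$ is small, merging GMM solutions already gives ratio $2\beta$ for k-center in $\beta$ rounds.

The proofs rest on two tools.

- We give a procedure that turns many independent sets of size $p$ into many independent sets of size $pk^{1/\beta}$, unless it finds one independent set that dominates a large part of its input. It takes $\tilde O(k^{1/\beta})$ rounds and costs one hop in the covering radius.
- We construct an adversary that gives each point a height in $\{0,\dots,\beta\}$. Heights never decrease, so only $O(R^\beta)$ height histories can occur in $R$ rounds. Points with the same history can be placed in one cluster, while most pairs of points can still be placed far apart.

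### 1.2 Related Work

Malkomes et al. [17] gave a deterministic two-round 4-approximation for k-center with local memory $O(\sqrt{nk})$, and McClintock and Wirth [18] analyzed its multi-level version. For k-diversity, Indyk et al. [15] obtained ratio 6 in two rounds, which was improved to 4 in [12]. For ratios below what merging provides, we know of no published deterministic algorithm for general metrics with near-linear total memory that improves polynomially on the $k$ rounds of GMM.

Im and Moseley [14] used sampling to reach essentially ratio 2 for k-center. The sample-and-prune method of Kumar et al. [16] finds a k-bounded MIS in constantly many rounds with local memory $\tilde O(kn^\eta)$, for any fixed $\eta>0$. Randomized algorithms therefore remain fast in the range of our lower bounds. Other algorithms exploit doubling or Euclidean structure [5, 10], and our lower bounds do not apply to them.

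A preprint of Aghamolaei and Ghodsi [1] states a deterministic constant-round 2-approximation for metric k-center. That algorithm works within our model, so the stated guarantee is incompatible with Theorem 6.

Chiplunkar et al. [8] showed that ratio 4 is optimal for a restricted class of algorithms in which each machine sends some of its points to a coordinator. Bateni et al. [4] proved that k-center requires $\Omega(nk)$ distance queries, even with randomization. General superconstant MPC lower bounds face a circuit-complexity barrier [20]. Our bounds avoid it because the metric is accessible only through an oracle. See [7] for other uses of query complexity in MPC.

We borrow several ideas. Searching over threshold graphs is due to Hochbaum and Shmoys [13], and Section 3 adapts the reductions of [12]. Trading covering radius for time is familiar from distributed ruling sets [3, 21], where the time depends on the size of a given coloring. Adversaries that answer by shortest paths and single out heavily queried points appear in [4, 6, 9]. Those arguments bound numbers of queries, which cannot suffice here because GMM makes only $nk$ of them. Batched queries and doubly exponential thresholds go back to Valiant [22], and similar exponents occur in the work of Ajtai et al. [2].

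## 2 PRELIMINARIES

Distances $d(u,v)$ are integers bounded by a known $\Phi=n^{O(1)}$, and $2\le k<n$. Hidden constants, and the powers of $\log n$ hidden by $\tilde O$, may depend on $\beta$ and $\sigma$. The *threshold graph* $G_\tau$ joins distinct points at distance at most $\tau$.

**Definition 1.** *A k-bounded β-ruling set of a graph is an independent set $S$ such that either $|S|=k$, or $|S|<k$ and every vertex is within $\beta$ hops of $S$.*

The case $\beta=1$ is the k-bounded MIS of [12].

In the *k-supplier* problem, the points are divided into customers and suppliers. One must choose $k$ suppliers that minimize the largest distance from a customer to its nearest chosen supplier.

### 2.1 The MPC Model

A point is an indivisible one-word record that can be copied and sent. Its label reveals nothing about the metric. In each round, every machine computes locally and may ask the oracle for the distance between any two points that it holds. It then sends arbitrary messages. The data that a machine stores, sends or receives must fit in its local memory.

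### 2.2 Batched Queries

We prove our lower bounds in a stronger model. An *R-round query algorithm* submits $R$ batches of pairs, and receives the distances for each batch before choosing the next. Its computation is unrestricted. We call it *σ-bounded* if each batch has at most $n^{1+\sigma+o(1)}$ pairs.

A deterministic $R$-round MPC algorithm with local memory $n^\sigma$ and total memory $\tilde O(n)$ yields a deterministic σ-bounded $R$-round query algorithm: in each round, query all pairs of points that share a machine. We assume that no pair is queried twice, and that $n$ is sufficiently large.

## 3 DETERMINISTIC MPC APPROXIMATION ALGORITHMS

We first derive the approximation algorithms from the ruling set algorithm of Section 4 (Theorem 5).

**Theorem 2.** *Fix $\beta\ge1$. For polynomially bounded integer metrics, there are deterministic MPC algorithms with ratio $2\beta$ for k-center and k-diversity, and ratio $2\beta+1$ for k-supplier. They use $\tilde O(k^{1/\beta})$ rounds, $O(k\log^2n)$ local memory, $O(n)$ total memory, and $\tilde O(nk)$ distance evaluations.*

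*Proof.* For each problem we define a test that accepts or rejects an integer $r\in[0,\Phi]$ and always accepts $\Phi$. We regard $-1$ as rejected. Binary search, keeping a rejected lower end and an accepted upper end, finds an accepted $r$ with $r-1$ rejected after $O(\log n)$ tests.

For k-center, compute a $(k+1)$-bounded β-ruling set $S$ of $G_{2r}$, and accept if $|S|\le k$. An accepted $r$ gives a solution of radius at most $2\beta r$. A rejected $r$ gives $k+1$ points at pairwise distance more than $2r$, so $\mathrm{OPT}>r$. By integrality, the value found satisfies $r\le\mathrm{OPT}$.

For k-supplier, do the same on the customers, but accept only if, in addition, every point of $S$ has a supplier within distance $r$. These suppliers give radius at most $(2\beta+1)r$. Rejection again implies $\mathrm{OPT}>r$.

For k-diversity, compute a k-bounded β-ruling set of $G_r$, and accept if its size is less than $k$. The value 0 is rejected. The set computed for $r-1$ has $k$ points and diversity at least $r$. Since $r$ is accepted, fewer than $k$ balls of radius $\beta r$ cover $V$. One of them contains two points of an optimal solution, so $\mathrm{OPT}\le2\beta r$. □

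## 4 FINDING k-BOUNDED RULING SETS

The algorithm in this section uses only adjacency tests. It places a *token* on each vertex and moves tokens along edges. Two tokens *clash* if their positions are equal or adjacent. In particular, a token clashes with itself. A *bundle* is a set of tokens in which no two distinct tokens clash, so a bundle of size $p$ occupies an independent set of size $p$. Put

$$\Lambda=\lceil\log_2n\rceil,\qquad g=\lceil k^{1/\beta}\rceil,\qquad T=768\Lambda^2g.$$

### 4.1 Growing Bundles

Suppose that the tokens are partitioned into bundles of size $p$. We group the bundles into *blocks* of $T$ bundles each and store each block on a machine. The number $q$ of blocks will be a power of two, and we view the blocks as the leaves of a complete binary tree. For a node $U$, let $w(U)$ be the number of blocks below it. The tokens in these blocks are the *tokens of $U$*. Each token is either *live* or *deleted*.

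**Lemma 3.** *Let $H$ be a set of at most $p$ tokens and let $U$ be a node. In $O(\log^2n)$ rounds, the machines of $U$ can find disjoint sets $A_U(v)$, for $v\in H$, with the following properties.*

1. *$A_U(v)$ consists of at most $3w(U)$ live tokens of $U$ that clash with $v$.*
2. *Call $v$ light if $|A_U(v)|<w(U)$. Every live token of $U$ that clashes with a light member of $H$ belongs to $\bigcup_{u\in H}A_U(u)$.*

*Proof.* Initially all members of $H$ are active. In iteration $j=0,\dots,\lceil\log_2(pT)\rceil$, each block goes through the active members in order. Each member claims as many unclaimed live tokens of the block that clash with it as it can, up to a quota of $2^j$. The claims are then summed along the tree. Members that now hold at least $w(U)$ tokens become inactive.

In iteration 0, a member claims at most $w(U)$ tokens. Later, it can claim tokens only in blocks where it filled its previous quota, so its total at most triples in an iteration. This proves property 1. The last quota is at least the size of a block, which proves property 2. □

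Algorithm 1 runs a tournament in each phase. Part of a bundle, called a *team*, climbs the tree as long as nearly all its members find enough private clashing tokens. If a team reaches the root, it dominates many tokens. If it fails at a node, its light members clash with few tokens there. We can then afford to delete those tokens, so that members selected at this node in later phases do not clash with the present ones.

**Algorithm 1** Grow (input: $N=pTq$ live tokens in $q$ blocks)

1. Set $I=\emptyset$, and set $J_U=\emptyset$ for every internal node $U$.
2. Repeat the following *phase* $T/24$ times, forming new teams each time.
   - (a) Each leaf $U$ that has a bundle with at least $p/2$ live tokens takes the live tokens of one such bundle as its team. Set $A_U(v)=\{v\}$ for each member $v$.
   - (b) Process the internal nodes from the bottom up. If neither child of $U$ has a team, then $U$ has none. Otherwise, apply Lemma 3 to $U$ and the team $H$ of one child $U'$, and let $L_U$ be the set of light members. If $|L_U|<p/(4\Lambda)$, the team of $U$ is $H\setminus L_U$. If not, $U$ *fails* and has no team.
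   - (c) If the root has a team, add it to $I$ and delete all live tokens that clash with its members. If this step has deleted at least $N/192$ tokens over all phases, **return** $I$.
   - (d) If the root has no team, do the following for each failed node $U$ with no failed proper ancestor. Add $L_U$ to $J_U$. Let each $v\in L_U$ *capture* $w(U)/2$ tokens of $A_{U'}(v)$. Delete all live tokens of $U$ that clash with a member of $L_U$.
3. Simultaneously move every captured token to the position of its captor.
4. For each $U$, form $w(U)/2$ disjoint groups, each containing one token captured by each $v\in J_U$.
5. Cut every group into sets of size $pg$, discard the remainders, and **return** these sets.

**Lemma 4.** *Suppose that $N_0\le n$ tokens are partitioned into bundles of size $p$. With $\tilde O(g)$ rounds and $O(pT)$ local memory, we can deterministically find one of the following:*

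1. *a bundle $I$ such that at least $N_0/384$ tokens clash with a member of $I$; or*
2. *at least $N_0/(3072\Lambda)$ tokens, each moved to the position of a token with which it clashed, and partitioned into bundles of size $pg$.*

*Proof.* If there are fewer than $T$ bundles, one machine computes a maximal bundle, which gives outcome 1. Otherwise, keep $Tq$ bundles, where $q$ is the largest possible power of two, and run Algorithm 1 with $N=pTq\ge N_0/2$.

*Teams.* A team loses fewer than $p/(4\Lambda)$ members per level, so it always has at least $p/4$ members. The members of the team of $U$ have disjoint sets $A_U(v)$ of size at least $w(U)$. Hence the captures in step (d) are possible. Captured tokens are deleted in the same step, so no token is captured twice.

*Deletions.* Each execution of step (c) with a root team deletes at least $pq/4=N/(4T)$ tokens. The nodes treated in step (d) have disjoint subtrees. By Lemma 3, that step deletes at most $3pq=3N/T$ tokens per phase. Thus at most $N/8+N/192<N/4$ tokens have been deleted when any phase begins. A leaf without a team has lost more than half of its tokens, so at least $q/2$ leaves have teams in every phase.

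*Independence.* Tokens added to $I$ in one phase belong to one bundle. Tokens added later are live, so they do not clash with earlier members. Hence $I$ is a bundle, and returning it gives outcome 1. The same argument, restricted to the tokens of $U$, shows that $J_U$ is a bundle before step 3. After the move, each group formed at $U$ occupies exactly the former positions of $J_U$. So each group is a bundle.

*Captures.* Suppose that step (c) never returns. Then the root has a team in fewer than $T/48$ phases, so it has none in at least $T/48$ phases. In such a phase, every leaf with a team lies below a failed node. The nodes treated in step (d) therefore have total weight at least $q/2$, and the number of tokens captured in the phase is at least

$$\frac p{4\Lambda}\cdot\frac12\cdot\frac q2=\frac N{16\Lambda T}.$$

At least $N/(768\Lambda)$ tokens are captured in total. There are at most $\sum_Uw(U)/2\le\Lambda q/2$ groups, so step 5 discards at most $pg\Lambda q/2=N/(1536\Lambda)$ tokens. This gives outcome 2.

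*Resources.* Nodes on the same level run in parallel, so a phase takes $O(\log^3n)$ rounds. A token records its captor when it is captured. Steps 3–5 then require only sorting and prefix sums, which take polylogarithmically many rounds. A machine stores one block and $O(p)$ words per level, and $|I|\le pT$. □

### 4.2 The Ruling Set Algorithm

**Algorithm 2** Deterministic k-Bounded β-Ruling Set

1. Set $S=\emptyset$ and $W=V$.
2. While $W\ne\emptyset$ and $|S|<k$:
   - (a) Place a token on every vertex of $W$, called its *origin*. Each token is a bundle of size 1.
   - (b) Apply Lemma 4 up to $\beta$ times, each time to the output of the previous call, stopping at the first outcome 1.
   - (c) If all $\beta$ calls give outcome 2, **return** the positions of $k$ tokens of one bundle.
   - (d) Otherwise, add the positions of $I$ to $S$. Remove from $W$ these positions, their neighbors, and the origins of all input tokens of the last call that clash with a member of $I$.
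3. **Return** $S$, truncated to $k$ vertices if it is larger.

**Theorem 5.** *For fixed $\beta$, Algorithm 2 computes a k-bounded β-ruling set in $\tilde O(k^{1/\beta})$ rounds, with $O(k\log^2n)$ local memory, $O(n)$ total memory, and $\tilde O(nk)$ adjacency tests.*

*Proof.* In step (c), there is at least one bundle of size $g^\beta\ge k$, so the output is valid.

Now consider step (d). All token positions lie in $W$, which contains no vertex of the previous $S$ and no neighbor of one. Hence $S$ stays independent. Before the last call, each token has moved at most $\beta-1$ hops. So every removed vertex is within $\beta$ hops of $S$, and step 3 also returns a valid output.

By Lemma 4, step (d) removes an $\Omega(\Lambda^{1-\beta})$ fraction of $W$. There are therefore $O(\Lambda^\beta)$ iterations. Every call has $p\le g^{\beta-1}$, so $pT=O(k\log^2n)$. Each of its $O(T)$ phases makes $\tilde O(np)$ adjacency tests, and step (d) makes $O(npT)$. The stated bounds follow. □

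## 5 A LINEAR LOWER BOUND FOR k-CENTER

We begin with a short argument that applies to local memory $n^\sigma$ for every $\sigma<1$. The adversary puts all points that become heavily queried in a round into one cluster.

**Theorem 6.** *Fix $0<\sigma<1$, let $\eta=(1-\sigma)/4$, and let $k\le n^\eta$. Every deterministic σ-bounded algorithm for k-center with ratio below 3 uses more than $k/\lceil1/\eta\rceil-2$ rounds.*

*Proof.* Let $j=\lceil1/\eta\rceil$ and $\Delta=n^{1-2\eta}$. Suppose that the algorithm uses $R$ rounds, where $j(R+2)\le k$. Initially all points are *active* and no distance is fixed. To *freeze* a set $B$ of active points, the adversary does the following.

1. It chooses a set $Z$ of at most $j$ active points such that each point of $B\setminus Z$ has an unfixed distance to some point of $Z$.
2. It sets all unfixed distances inside $B\cup Z$ to 1. It sets all unfixed distances from $B\cup Z$ to the other active points to 3.
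3. It deactivates $B\cup Z$, which becomes a *cluster*.

In each round, the adversary freezes the set of active points that occur in more than $\Delta$ queries so far, counting the current batch. It then fixes all remaining unfixed distances in the batch to 2 and answers the batch. After the algorithm stops, the adversary freezes the active points of the output. Finally, it freezes all remaining active points.

There are at most $n^{2-3\eta+o(1)}$ queries, so only $o(n)$ points are deactivated before the last freeze. At each freeze, every active point has at most $\Delta$ fixed distances to active points. A random choice of $j$ active points thus fails for a given point of $B$ with probability at most $(2\Delta/n)^j<1/n$. Hence $Z$ exists.

All distances lie in $\{1,2,3\}$. Distance 1 occurs only inside clusters, and clusters have diameter at most 2. So the triangle inequality holds.

The sets $Z$ contain at most $j(R+2)\le k$ points in total and give radius 1. However, each output point is at distance 3 from all but $\Delta$ points of the last cluster. That cluster has $n-o(n)>k\Delta$ points, so the output has radius 3. □

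## 6 THE LOWER BOUND FOR k-DIVERSITY

To force larger ratios, the adversary must keep heavily queried points far from typical points while respecting its earlier answers. It does so by moving such points away in $\beta$ stages.

### 6.1 The Adversary

This section and the next use the following parameters. Fix $0<\sigma<\sigma_0$, where $\sigma_0$ depends on the problem, and let $k\le n^{(\sigma_0-\sigma)/3}$. Put

$$\lambda=n^{\sigma_0},\qquad D_a=\lambda^{2^a}\quad(0\le a\le\beta).$$

Consider a deterministic σ-bounded algorithm with $R$ rounds, where $(R+2)^\beta<k$. We append an *audit round* of at most $kn$ queries, chosen from the algorithm's output. Let $Q=kn^{1+\sigma+o(1)}\ge n$ bound the total number of queries. Then

$$kQ=o(n\lambda),\qquad k=o(\lambda).\tag{1}$$

Each point has a *height* $h(v)\in\{0,\dots,\beta\}$, which starts at 0 and never decreases. Write $h_t(v)$ for its height after round $t$. The *history* of $v$ after round $t$ is $(h_0(v),\dots,h_t(v))$. A history is determined by the first times at which it reaches each positive height. So the number $K$ of possible final histories satisfies $K\le(R+2)^\beta$.

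Once the heights of round $t$ are set, define the pseudometric

$$\rho(u,v)=2\max_{i\le t}|h_i(u)-h_i(v)|.$$

Its values never decrease over time. The adversary also maintains a multigraph $\Gamma$ on $V$ with positive edge lengths, initially without edges. Let $d_\Gamma$ denote its shortest-path distance.

**Algorithm 3** One Round of the Adversary

1. For $b=\beta,\beta-1,\dots,1$, raise to height $b$ every point $v$ with $h(v)<b$ that satisfies one of the following rules.
   - (R1) $v$ occurs in more than $D_{b-1}$ queries, counting the current batch.
   - (R2) Some regular edge $uv$ of length $\ell$ has $h(u)\ge b+\ell/2$.
2. For every pair $uv$ in the batch, add a *regular edge* $uv$ of length $\rho(u,v)+2$.
3. Answer every pair $uv$ in the batch with $d_\Gamma(u,v)$.

Regular edges have even length at least 2. Thus (R2) refers only to heights above $b$, which are already final for the round. Rule (R1) gives the following property.

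> (∗) For $a<\beta$, each point has at most $D_a$ regular edges that were created while its height was at most $a$.

**Lemma 7.** *After step 1 or step 2 of any round, every edge $uv$ has length at least $\rho(u,v)$. Moreover, for every answered pair $uv$, the distance $d_\Gamma(u,v)$ equals the answer given and is at most $\rho(u,v)+2$.*

*Proof.* The first claim holds when an edge is created, and (R2) preserves it. An answer is at most the length of its own edge, which is at most the current $\rho(u,v)+2$. By the first claim and the triangle inequality for $\rho$, any $u$–$v$ path through a new regular edge has length at least $\rho(u,v)+2$. So new edges do not shorten answered distances. □

Consequently, $\min\{d_\Gamma,4\beta+4\}$ is an integer metric that agrees with all answers.

Rule (R2) can raise many points on account of one. The next lemma limits this effect, using the additive 2 in the edge lengths. It also allows for a third rule, which we add in Section 7.

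**Lemma 8.** *For $1\le b\le\beta$, the number $n_b$ of points that ever reach height at least $b$ satisfies*

$$n_b\le3\cdot2^{\beta-b}\,Q/D_{b-1}.$$

*This remains true if step 1 has a further rule that, for each $b$, raises at most $Q/D_{b-1}$ points to heights at least $b$ over all rounds.*

*Proof.* We use downward induction on $b$. Classify points by the rule that first takes them to height at least $b$. Rule (R1) accounts for at most $2Q/D_{b-1}$ points, and the further rule for at most $Q/D_{b-1}$.

Suppose that $v$ is raised by (R2) through an edge $uv$ of length $\ell$. Then $u$ reaches height at least $c=b+\ell/2$, where $b<c\le\beta$. When the edge was created, $h(v)\le b-1$ and $h(u)-h(v)\le\ell/2-1$. So at that time $h(u)\le c-2$. By (∗), each value of $c$ accounts for at most $n_cD_{c-2}$ points.

Since $D_{c-1}=D_{c-2}^2$, the induction hypothesis gives

$$n_cD_{c-2}\le3\cdot2^{\beta-c}Q/D_{c-2}\le3\cdot2^{\beta-c}Q/D_{b-1}.$$

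The claim follows from $3+\sum_{c=b+1}^\beta3\cdot2^{\beta-c}=3\cdot2^{\beta-b}$. □

A *ground point* is a point of final height 0. By Lemma 8 and (1), there are $n-o(n)$ ground points. For $0\le r\le\beta$, define

$$F_r=\prod_{a<r}(1+D_a)=\frac{D_r-1}{\lambda-1}\le\frac{2D_r}\lambda.$$

**Lemma 9.** *For $0\le r\le\beta$, each point $v$ reaches at most $F_r$ ground points by paths of regular edges of total length at most $2r$.*

*Proof.* The case $r=0$ is immediate. Let $vv'$ be the first edge of such a path, and suppose that it was created in round $t$. Its length is at least $2+2(h_t(v)-h_t(v'))$. By Lemma 7, the rest of the path has length at least $2h_t(v')$. Hence $h_t(v)\le r-1$, and (∗) leaves at most $D_{r-1}$ choices for the edge. The rest of the path has length at most $2(r-1)$. By induction, $v$ reaches at most $1+D_{r-1}F_{r-1}\le F_r$ ground points. □

### 6.2 The Lower Bound

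**Theorem 10.** *Fix $\beta\ge1$ and $0<\sigma<\sigma_0=1/(2^{\beta+1}-1)$, and let $k\le n^{(\sigma_0-\sigma)/3}$. Every deterministic σ-bounded algorithm for k-diversity with ratio below $2\beta+2$ uses at least $k^{1/\beta}-2$ rounds. The same bound holds for computing a k-bounded β-ruling set of a threshold graph.*

*Proof.* Suppose that $(R+2)^\beta<k$. Run the adversary, query all pairs of output points in the audit round, and take the metric $\min\{d_\Gamma,4\beta+4\}$. Since $K<k$, two output points have the same history. The output therefore has diversity at most 2.

Call two ground points *close* if their distance is less than $4\beta+4$. All lengths are even, so close points are joined by a path of length at most $4\beta+2$. Removing a suitable middle edge splits this path into two paths of length at most $2\beta$ each. By Lemma 9, and since $D_\beta^2=n\lambda$, the number of close pairs is at most

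$$QF_\beta^2\le4QD_\beta^2/\lambda^2=4Qn/\lambda=o(n^2/k).$$

By Turán's theorem, there are $k$ ground points no two of which are close. Thus $\mathrm{OPT}\ge4\beta+4$, and the ratio is at least $2\beta+2$.

For ruling sets, apply the same construction with the threshold graph $G_2$. An output of size $k$ is not independent. A smaller output cannot be within distance $2\beta$ of each of $k$ points whose pairwise distances exceed $4\beta$. □

## 7 LOWER BOUNDS FOR k-CENTER AND k-SUPPLIER

For k-center, the points of each history must be covered with radius 1 by a few input points that the algorithm cannot identify. We keep many possible centers for every history and choose among them at the end.

Throughout this section, $\sigma_0=2^{-\beta-3}$ and $D=D_\beta=n^{1/8}$.

### 7.1 Hiding the Centers

We make two additions to Algorithm 3.

**Candidates.** Let $z_a=\lceil2^{\beta+3}Q/D_a\rceil$. Initially, any $z_0=o(n)$ points are declared *candidates*. A candidate that is raised by (R1) or (R2) stops being a candidate. At stage $b$ of step 1, after those two rules, we apply a third.

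- (R3) For every possible history up to the previous round that ends below $b$, raise to height $b$ some $z_b$ candidates that have this history and have not been raised in the current round. If fewer are available, raise all of them. These points remain candidates.

**Short edges.** A point is *exposed* once it occurs in more than $D^3$ queries, counting the current batch. At most $2Q/D^3$ points are ever exposed. By (R1), an exposed point $u$ has height $\beta$. From then on, $\rho(u,v)$ does not change for any $v$.

A *short edge* $xz$ is an edge of length $\rho(x,z)+1$ at the time of its creation. We say that $(x,z)$ is *blocked* by an answered pair $(u,v)$, taken in either order, if

$$d_\Gamma(u,x)+\rho(x,z)+1+d_\Gamma(z,v)<d_\Gamma(u,v).\tag{2}$$

Between steps 1 and 2, we simultaneously add a short edge $uz$ for every newly exposed $u$ and every candidate $z\ne u$ such that $(u,z)$ is not blocked.

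**Lemma 11.** *Simultaneously adding any set of unblocked short edges preserves all answers, and Lemmas 7–9 hold for the modified adversary. Every possible final history that ends at height $a$ is held by between $z_a/2$ and $z_a$ candidates.*

*Proof.* Let $uv$ be an answered pair. A $u$–$v$ path with at least two new short edges has length at least $\rho(u,v)+2$, which is at least the answer. A path with exactly one new edge is no shorter than the answer, because that edge is not blocked. A short edge added during a round has an exposed endpoint, so the value of $\rho$ on it never changes. Hence Lemma 7 remains true. The proof of Lemma 9 is unaffected.

Each application of (R3) to a history corresponds to a different final history, namely the one that makes this jump and then stays constant. So (R3) raises at most $Kz_b=O(kQ/D_{b-1}^2)=o(Q/D_{b-1})$ points to heights at least $b$, and Lemma 8 applies.

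The candidates of a history that ends at height $a$ come from a single set, formed initially or by (R3) at the last jump. If this set starts with $z_a$ members, it always keeps at least $z_a/2$ at height $a$. Indeed, it loses at most $n_{a+1}\le z_a/2$ members if $a<\beta$, and none if $a=\beta$. Since $z_a/2\ge z_b$ for $b>a$, induction over time shows that (R3) always finds $z_b$ candidates. □

In the next three lemmas, $h$, $\rho$, $\Gamma$ and the set of candidates are taken after the audit round. We first show that the exposed points are poor centers, even when all of them are used.

**Lemma 12.** *Some ground point is at distance at least $2\beta+2$ in $\Gamma$ from every exposed point.*

*Proof.* Consider a path of length at most $2\beta+1$ from a ground point $y$ to an exposed point. Define the *excess* of a step from $w$ to $w'$ as its length minus $2(h(w')-h(w))$. The excesses are nonnegative and sum to at most 1. Regular edges have even excess, so their excess is 0.

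Let $w$ be the point where the first short edge of the path begins, or the last point of the path if there is no short edge. Then $y$ is joined to $w$ by regular edges of total length exactly $2h(w)$.

Suppose that $w$ is not exposed. Then the short edge was created in a round $t$ in which $w$ was a candidate and the other endpoint was exposed. Its excess is at least $1+2(h(w)-h_t(w))$. So $w$ has not been raised since round $t$, and it is still a candidate.

Thus $w$ is exposed or a candidate. By Lemmas 9 and 11, the number of possible points $y$ is at most

$$\frac{2Q}{D^3}F_\beta+\sum_{a=0}^\beta Kz_aF_a=O(kQ/\lambda)=o(n).$$

There are $n-o(n)$ ground points, so the lemma follows. □

Next we show that good centers are still available. Call two points *tight* if $d_\Gamma(u,v)=\rho(u,v)$. Every point is tight with itself.

**Lemma 13.** *Each point is tight with at most $D$ points.*

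*Proof.* Let $u\ne v$ be tight, and choose a round $i$ with $\rho(u,v)=2|h_i(u)-h_i(v)|$. By Lemma 7, $h_i$ is strictly monotone along a shortest $u$–$v$ path, and each edge of the path has length exactly twice the change in $h_i$.

Such an edge has even length, so it is regular. It was created in a round $t<i$, because an edge created in round $i$ or later would be longer. Let $w$ be its upper endpoint and $w'$ its lower endpoint with respect to $h_i$. Then

$$h_i(w)-h_i(w')\ge h_t(w)-h_t(w')+1,$$

so $h_t(w)\le h_i(w)-1$. Also, $h_t(w')\le h_i(w')<\beta$.

By (∗), from a point with $h_i=a$ there are at most $D_{a-1}$ such edges leading down and at most $D_a$ leading up. For a fixed $i$ and a fixed direction, there are thus at most $\prod_{a<\beta}(1+D_a)=F_\beta$ such paths from $u$, counting the empty path. The total is at most $2(R+1)F_\beta\le4kD/\lambda\le D$. □

**Lemma 14.** *For every point $x$, there are at most $3Q/D^2$ candidates $z$ such that $(x,z)$ is blocked.*

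*Proof.* By Lemma 13, at most $2Q/D^2$ points are tight with an exposed point. Let $z$ be any other candidate such that $(x,z)$ is blocked. In particular, $z$ is not exposed. Among the pairs that block $(x,z)$, let $(u,v)$ be one that was answered earliest.

By (2), integrality, and Lemma 7,

$$d_\Gamma(u,x)+\rho(x,z)+d_\Gamma(z,v)\le\rho(u,v)\le\rho(u,z)+\rho(z,v)\le\rho(u,x)+\rho(x,z)+\rho(z,v).$$

Since $d_\Gamma\ge\rho$, equality holds throughout. So $u$ is tight with $x$, $v$ is tight with $z$, and

$$\rho(u,z)=d_\Gamma(u,x)+\rho(x,z).\tag{3}$$

We claim that $u$ was not exposed when $uv$ was answered. Otherwise, consider the round in which $u$ became exposed. At that time $z$ was a candidate, and $\rho(u,z)$ already had its final value. There are two cases.

*Case 1: the short edge $uz$ was added.* Then $d_\Gamma(u,v)\le\rho(u,z)+1+d_\Gamma(z,v)$. By (3), this contradicts (2).

*Case 2: $(u,z)$ was blocked by a pair $(u',v')$ answered in an earlier round.* Distances in $\Gamma$ only decrease, and answers are preserved. So we still have

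$$d_\Gamma(u',u)+\rho(u,z)+1+d_\Gamma(z,v')<d_\Gamma(u',v').$$

By (3) and the triangle inequality, $(u',v')$ also blocks $(x,z)$. This contradicts the choice of $(u,v)$.

The claim follows. Given $x$, there are now at most $D$ choices for $u$, then at most $D^3$ for $v$, and then at most $D$ for $z$. Finally, $D^5\le Q/D^2$, because $D^7\le n\le Q$. □

### 7.2 The Lower Bounds

**Theorem 15.** *Fix $\beta\ge1$ and $0<\sigma<\sigma_0=2^{-\beta-3}$, and let $k\le n^{(\sigma_0-\sigma)/3}$. For every deterministic σ-bounded k-center algorithm with at most $(k/9)^{1/\beta}-2$ rounds, there is an integer metric of diameter at most $4\beta+4$ on which the optimum is 1 and the output has radius at least $2\beta+2$.*

*Proof.* Run the modified adversary. In the audit round, query all remaining pairs that contain an output point. Every output point is then exposed. By Lemma 12, there is a point $y$ whose answered distance to every output point is at least $2\beta+2$.

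By Lemma 11, every history has at least $z_\beta/2\ge8Q/D$ candidates. Choose nine candidates of each history, independently and uniformly at random. By Lemma 14, the probability that a given point $x$ is blocked with all nine candidates of its own history is at most $D^{-9}<1/n$. Fix a choice for which this happens to no point.

Join each unchosen point by a short edge to a chosen candidate of the same history with which it is not blocked. These edges have length 1, and they preserve all answers by Lemma 11.

On the resulting metric $\min\{d_\Gamma,4\beta+4\}$, the algorithm produces the same output, and $y$ shows that its radius is at least $2\beta+2$. The chosen candidates number at most $9K\le k$ and give radius 1. □

**Theorem 16.** *Let $\beta$, $\sigma$ and $k$ be as in Theorem 15. On instances with $n$ customers and $n$ suppliers, every deterministic σ-bounded k-supplier algorithm with ratio below $2\beta+3$ uses more than $(k/9)^{1/\beta}-2$ rounds.*

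*Proof.* Given an integer metric $d$ on $V$, create a customer and a supplier for each point. For two copies of the same kind, round $d$ up to an even integer. For a customer and a supplier, round $d$ up to an odd integer.

This defines a metric. The sum of two sides of a triangle is at least the original length of the third side, and it has the parity required of that side. So it is at least the rounded length.

Simulating the k-supplier algorithm on this instance, and returning the points underlying the chosen suppliers, gives a σ-bounded k-center algorithm with the same number of rounds. If that number is at most $(k/9)^{1/\beta}-2$, take the metric from Theorem 15. The supplier instance has optimum 1. The output has radius at least $2\beta+3$, the smallest odd integer that is at least $2\beta+2$. □

Theorems 2, 10, 15 and 16 together give our main result.

**Theorem 17.** *Fix a real $\alpha\ge2$, let $\beta=\lfloor\alpha/2\rfloor$, and fix $0<\sigma<2^{-\beta-3}$. There is a $\delta>0$ such that the following holds for $2\le k\le n^\delta$. Consider the distance-oracle MPC model with polynomially bounded integer distances, local memory $n^\sigma$, and total memory $\tilde O(n)$. The deterministic round complexity of each of the following tasks is $\Omega(k^{1/\beta})$ and $\tilde O(k^{1/\beta})$:*

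- *$\alpha$-approximating k-center;*
- *$\alpha$-approximating k-diversity;*
- *$(\alpha+1)$-approximating k-supplier.*

## 8 CONCLUSION

We determined, up to polylogarithmic factors, how many rounds a deterministic MPC algorithm with a distance oracle needs for each constant ratio of at least 2 for k-center and k-diversity, and at least 3 for k-supplier. The result holds when the local memory and $k$ are sufficiently small powers of $n$. For $k=n^\delta$, it separates deterministic from randomized round complexity by a polynomial factor.

Two questions remain. The first is whether the polylogarithmic factor in Theorem 5 can be removed. The second is to find the exact range of local memory in which each step of the trade-off holds. In particular, our k-diversity lower bound does not cover $\sigma\ge1/3$, and we do not know whether that problem has an analogue of Theorem 6.

## REFERENCES

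[1] S. Aghamolaei and M. Ghodsi. A 2-approximation algorithm for data-distributed metric k-center. arXiv:2309.04327, 2023.

[2] M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015. Preliminary version in *Proc. ICALP*, 2009.

[3] B. Awerbuch, A. V. Goldberg, M. Luby, and S. A. Plotkin. Network decomposition and locality in distributed computation. In *Proc. FOCS*, 1989.

[4] M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, and A. Wiese. Optimal fully dynamic k-center clustering for adaptive and oblivious adversaries. In *Proc. SODA*, 2023.

[5] M. Ceccarello, A. Pietracaprina, and G. Pucci. Solving k-center clustering (with outliers) in MapReduce and streaming, almost as accurately as sequentially. *Proc. VLDB Endow.*, 12(7), 2019.

[6] C.-L. Chang. Metric 1-median selection: Query complexity vs. approximation ratio. arXiv:1509.05662, 2015.

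[7] M. Charikar, W. Ma, and L.-Y. Tan. New lower bounds for massively parallel computation from query complexity. arXiv:2001.01146, 2020.

[8] A. Chiplunkar, S. Kale, and S. Natarajan Ramamoorthy. How to solve fair k-center in massive data models. In *Proc. ICML*, 2020.

[9] M. Costa and E. Farokhnejad. Deterministic k-median clustering in near-optimal time. arXiv:2504.15115, 2025.

[10] A. Czumaj, G. Gao, M. Ghaffari, and S. H.-C. Jiang. Fully scalable MPC algorithms for Euclidean k-center. arXiv:2504.16382, 2025.

[11] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 38:293–306, 1985.

[12] A. Haqi and H. Zarrabi-Zadeh. Almost optimal massively parallel algorithms for k-center clustering and diversity maximization. In *Proc. SPAA*, 2023.

[13] D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3):533–550, 1986.

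[14] S. Im and B. Moseley. Fast and better distributed MapReduce algorithms for k-center clustering. In *Proc. SPAA*, pages 65–67, 2015.

[15] P. Indyk, S. Mahabadi, M. Mahdian, and V. S. Mirrokni. Composable core-sets for diversity and coverage maximization. In *Proc. PODS*, pages 100–108, 2014.

[16] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani. Fast greedy algorithms in MapReduce and streaming. In *Proc. SPAA*, 2013.

[17] G. Malkomes, M. J. Kusner, W. Chen, K. Q. Weinberger, and B. Moseley. Fast distributed k-center clustering with outliers on massive data. In *Proc. NIPS*, 2015.

[18] J. McClintock and A. Wirth. Efficient parallel algorithms for k-center clustering. arXiv:1604.03228, 2016.

[19] S. S. Ravi, D. J. Rosenkrantz, and G. K. Tayi. Heuristic and special case algorithms for dispersion problems. *Oper. Res.*, 42(2):299–310, 1994.

[20] T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *J. ACM*, 65(6), 2018.

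[21] J. Schneider, M. Elkin, and R. Wattenhofer. Symmetry breaking depending on the chromatic number or the neighborhood growth. *Theoret. Comput. Sci.*, 509:40–50, 2013.

[22] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 4(3):348–355, 1975.
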